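# Crosstalk in Multivariable Smooth Second-Order Sliding Mode Control and a Sharp Smoothness Limit for Channel Isolation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether a multivariable smooth second-order sliding mode law can keep a disturbance out of the channels on which it does not act. For Wang's adaptive algorithm the answer is negative, for all positive gains and all exponents $m>2$. An arbitrarily small periodic disturbance in one channel can sustain a stable oscillation in another, of the same order as the error bound for the whole vector. We then consider all rotation-invariant nonlinear PI laws that satisfy a monotonicity condition and a Dini condition. If such a law converges in finite time when undisturbed, and isolates the channels under disturbance rates up to $\delta$, its proportional term must satisfy $\limsup_{r\to0}a(r)\ln(1/r)/\sqrt r\ge\sqrt{2\delta}$. Continuous laws, tuned for a known $\delta$ and with a small integral gain, show that the logarithm and the constant are sharp.

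**Index Terms**—Multivariable smooth second-order sliding mode, channel isolation, finite-time convergence, lower bound.

## I. Introduction

Algorithms of super-twisting type are valued because they cancel a disturbance in finite time using only the sliding variable. Smooth versions replace the discontinuous integrand by a fractional power [1], [2]. Multivariable versions replace the sign by a unit vector [3], [4], and have been applied to fault isolation [3]. Wang [5] combined both modifications in an adaptive controller and observer, and proved finite-time convergence for zero disturbance rate and ultimate boundedness for bounded rate.

Each modification alone has a further property: a channel without disturbance ends up without error. In [2] this holds because the channels are independent, and in [3] because the whole state vanishes. However, in [5] the error generally does not vanish, and its norm sets the gain of every channel. It is natural to ask whether the convergence theorem of [5] holds channel by channel, perhaps after changing the gains or the nonlinearities.

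The closest earlier work known to us is [6], which compares coupled and decoupled super-twisting algorithms in their discontinuities, design parameters and convergence. Later designs such as [7], [8] prove that the whole state converges, using a discontinuous integrand. For continuous laws, the familiar restriction is that finite-time convergence excludes Lipschitz feedback [9]. We know of no earlier smoothness bound that comes from channel isolation.

This paper proves three results, each in every dimension $n\ge2$.

1. The algorithm of [5] has stable crosstalk for every choice of gains. The crosstalk can start from exact rest, and for small disturbances it never triggers the adaptation.
2. In the admissible class of Section II, no finite-time law isolates the channels if its proportional term is $O(r^p)$ with $p>1/2$. The precise barrier is $\sqrt{2\delta r}/\ln(1/r)$.
3. For every $c>\sqrt{2\delta}$, some admissible finite-time law with proportional term asymptotic to $c\sqrt r/\ln(1/r)$ isolates the channels globally.

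Several ingredients are borrowed. Dither changes the effective gain of a nonlinearity [10], and planar forcing can make a string whirl [11]. Deriving nonuniqueness from an instability in similarity variables is an idea from fluid mechanics; see [12]. We also use Krasnosel'skii's degree argument for bifurcation [13] and the Riccati test for nonoscillation [14].

Section II contains the definitions and two lemmas. Section III proves the three results, Section IV applies them to the settings tested in [5], and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_n$ is the standard basis, $\partial F$ is the Jacobian of $F$, and $\ell(r)=\ln(1/r)$.

## II. Preliminaries

Let $n\ge2$ and consider

$$
\dot x=-\alpha(r)x+y,\qquad \dot y=-\beta(r)x+d,\qquad r=\|x\|, \tag{1}
$$

where $x,y\in\mathbb R^n$, $\alpha(r)=a(r)/r$ and $\beta(r)=b(r)/r$. The feedback terms are zero at $x=0$. This is the plant $\dot x=u_c+f$ under a rotation-invariant PI law with proportional term $a$ and integrand $b$, and $d=\dot f$. Inputs are measurable and solutions are locally absolutely continuous. Uniqueness is not assumed.

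The law of [5], where the states are called $x_1,x_2$, is

$$
\begin{aligned}
a(r)&=k_1L_0^{\frac{m-1}m}r^{\frac{m-1}m}+k_2L_0r,\\
b(r)&=k_3L_0^{\frac{2m-2}m}r^{\frac{m-2}m}+k_4L_0^2r,
\end{aligned} \tag{2}
$$

with $m>2$. Its gain obeys $\dot L_0=\kappa$ if $r\ge\varepsilon$, and $\dot L_0=0$ otherwise.

A unit vector $e$ is an *undisturbed channel* if $e^Td\equiv0$. Then $u=e^Tx$ and $v=e^Ty$ satisfy

$$
\dot u=-\alpha(r)u+v,\qquad \dot v=-\beta(r)u. \tag{3}
$$

A time-invariant law $(a,b)$ is called:

- *$\delta$-isolating* if $(u,v)\to0$ for every input with $\|d\|\le\delta$, every undisturbed channel and every solution;
- *finite-time* if, for $d=0$, every solution starting near the origin reaches it in finite time;
- *admissible* if $a,b$ are continuous on $[0,\infty)$, vanish at $0$, are positive and $C^1$ on $(0,\infty)$, and satisfy

$$
0\le a'(r)\le\frac{a(r)}r,\qquad \int_0^1\frac{b(r)}r\,dr<\infty. \tag{4}
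$$

For an admissible law, $\alpha$ is nonincreasing. Positive combinations of powers with exponents in $(0,1]$ are admissible, including (2) with constant $L_0$. For $d=0$ the origin is Lyapunov stable, because

$$
H=\int_0^r b(s)\,ds+\tfrac12\|y\|^2\quad\text{satisfies}\quad \dot H=-a(r)b(r). \tag{5}
$$

**Lemma 1** (persistence of a stable fixed point). *Let $P_0$ be $C^1$ near a fixed point $z_*$, and let $\partial P_0(z_*)$ have spectral radius below one. For a suitable norm and every small closed ball $\mathcal U$ centered at $z_*$, there is an open neighborhood $\mathcal N$ of $P_0$ in $C^1(\mathcal U)$ whose members map $\mathcal U$ into its interior and are contractions with a common constant.*

*Proof:* Choose a norm in which $\partial P_0(z_*)$ has operator norm below one, and apply the mean value inequality. ∎

**Lemma 2** (gains needed for finite-time convergence). *If an admissible finite-time law has $a(r)<\sqrt r$ for small $r>0$, then*

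$$
\lim_{r\to0}\frac{\alpha(r)}{\ell(r)}=\infty,\qquad \limsup_{r\to0}\frac{\beta(r)}{\alpha(r)\ell(r)}=\infty. \tag{6}
$$

*Proof:* Let $d=0$ and $J=(e_1^Tx)(e_2^Ty)-(e_2^Tx)(e_1^Ty)$. Take a small initial state with $J>0$. By (5), $\|y\|\le1$ at all times, so $r\ge J$. While $J>0$,

$$\dot J=-\alpha(r)J\ge-a(J).$$

Since $J$ reaches zero in finite time, $1/a$ is integrable at zero. The first claim follows from

$$\frac{\ell(r)}{2\alpha(r)}\le\int_r^{\sqrt r}\frac{ds}{a(s)}\longrightarrow0 .$$

Suppose the second claim fails, so that $b\le Ca\ell$ near zero. Consider a solution along $e_1$, and treat $x,y$ as scalars. Start it close to the origin in the interior of

$$\Omega=\{x>0,\ \ 2Cx\ell(x)\le y\le\sqrt x\}.$$

In $\Omega$ the variable $y$ decreases, and the lower constraint keeps $x$ small. On the upper boundary, $\dot x>0>\dot y$. On the lower boundary, the first claim gives

$$\frac d{dt}(y-2Cx\ell)\ge Ca\ell\Big[-1+2\Big(1-\frac1\ell\Big)\Big(1-\frac{2C\ell}\alpha\Big)\Big]>0 .$$

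Hence the solution stays in $\Omega$ until it reaches the origin.

Put $S=y-Cx(\ell(x)+1)$. Along this solution, $y/4\le S\le y$ and $\ell(x)\le2\ell(S)$. Therefore

$$\dot S=-b+C\ell(x)(a-y)\ge-8CS\,\ell(S).$$

Thus $\ell(S)$ grows at most exponentially, and $S$ never vanishes. This contradicts finite-time convergence. ∎

## III. Crosstalk and the Smoothness Limit for Channel Isolation

### A. Stable crosstalk for all gains

**Proposition 1.** *Let $m>2$ and $k_1,\dots,k_4>0$. There are $c_0,C_0,\delta_0>0$ with the following property. Let $L>0$ and $0<\delta\le\delta_0L$, put*

$$\Delta=L^{-1}(\delta/L)^{m/(m-2)},$$

*and consider (1), (2) with $L_0\equiv L$.*

*(i) For some zero-mean trigonometric polynomial $d$, parallel to $e_1$ and with $\|d\|\le\delta$, there is a periodic solution satisfying*

$$
\|x\|\le C_0\Delta,\qquad \max_t|e_2^Tx|\ge c_0\Delta,\qquad \max_t|e_2^T\dot x|\ge c_0(\delta/L)^{\frac{m-1}{m-2}}. \tag{7}
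$$

*For $n=2$ this solution is locally exponentially stable. For $n\ge3$ the same holds for the family of its images under orthogonal maps fixing $e_1$.*

*(ii) For some continuous $d$, parallel to $e_1$ and with $\|d\|\le\delta$, a solution starts from $x=y=0$, satisfies $\|x\|\le C_0\Delta$, and converges to the solution in (i). In particular, solutions are not unique in forward time.*

*(iii) If $C_0\Delta<\varepsilon$, both statements hold for the adaptive law with initial gain $L$.*

The mechanism is that a large error in the first channel almost switches off the feedback in the second. The second channel then drifts freely, and a brief return of the feedback reverses its motion.

*Proof:* We take $n=2$ until the last step.

*Step 1: Scaling.* For a positive function $\lambda(s)$, set

$$
x=L^{-1}\lambda^mX,\quad y=\lambda^{m-1}Y,\quad d=L\lambda^{m-2}D(s)e_1,\quad t=L^{-1}\!\int_0^s\lambda. \tag{8}
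$$

With primes denoting $d/ds$, the system becomes

$$
\begin{aligned}
X'&=Y-\mathcal A(X)-(\lambda k_2+m\lambda'/\lambda)X,\\
Y'&=-\mathcal B(X)+De_1-\lambda^2k_4X-(m-1)(\lambda'/\lambda)Y,
\end{aligned} \tag{9}
$$

where $\mathcal A(X)=k_1\|X\|^{-1/m}X$ and $\mathcal B(X)=k_3\|X\|^{-2/m}X$.

We first omit the terms containing $\lambda$. Consider the system with three scalar inputs

$$
\xi'=\eta-\mathcal A(\xi+we_1)+ge_1,\qquad \eta'=-\mathcal B(\xi+we_1)+he_1. \tag{10}
$$

For smooth $w,g,h$, it is equivalent to this reduced form of (9) through

$$
X=\xi+we_1,\qquad Y=\eta+(w'+g)e_1,\qquad D=w''+g'+h. \tag{11}
$$

*Step 2: An ideal cycle.* Put $\bar\alpha(u)=k_1(\sqrt2u)^{-1/m}$ and $\bar\beta(u)=k_3(\sqrt2u)^{-2/m}$. For small $\mu>0$, solve

$$
u'=-\bar\alpha(u)u+v,\qquad v'=-\bar\beta(u)u,\qquad u(0)=1,\quad v(0)=\mu. \tag{12}
$$

Then $v$ reaches $-\mu$ at a time $2\tau$, with $\tau=\mu/\bar\beta(1)+O(\mu^2)$. On $[0,2\tau]$ we have $u=1+O(\mu)$. Define $T$ by $T-2\tau=(1+u(2\tau))/\mu$.

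Use this fixed function $u(s)$ to define the inputs. Let $w=u$ on $[0,\tau)$ and $w=-u$ on $[\tau,2\tau)$. On both intervals let $g=\bar\alpha(u)w$ and $h=\bar\beta(u)w$. Then $(\xi,\eta)=(ue_2,ve_2)$ solves (10).

Let $P_0$ be the composition of three maps: the flow of (10) over $[0,2\tau]$, the free flow $\xi'=\eta$, $\eta'=0$ over $[2\tau,T]$, and multiplication by $-1$. By construction, $P_0$ fixes $z_*=(e_2,\mu e_2)$.

To find $\partial P_0(z_*)$, note that

$$\partial\mathcal B(X)=k_3\|X\|^{-2/m}\Big(I-\frac2m\frac{XX^T}{\|X\|^2}\Big),$$

and likewise for $\partial\mathcal A$, with $k_1$ and $1/m$. Along the cycle, $X$ is parallel to $e_2+e_1$ on the first interval and to $e_2-e_1$ on the second. In this orthogonal basis, the variational equation splits into two planar systems

$$\hat u'=-\tilde\alpha(s)\hat u+\hat v,\qquad \hat v'=-\tilde\beta(s)\hat u .$$

In each system $\tilde\alpha$ is positive and bounded. Up to $O(\mu)$, the coefficient $\tilde\beta$ equals $\bar\beta(1)$ on one interval and $(1-2/m)\bar\beta(1)$ on the other.

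Each transition matrix over $[0,2\tau]$ therefore has diagonal entries $1+O(\mu)$ and lower left entry $-(2-2/m)\mu+O(\mu^2)$. The free flow is a shear of size $2/\mu+O(1)$. Their product has

$$
\operatorname{tr}=-2+\frac4m+O(\mu),\qquad \det=\exp\Big(-\int_0^{2\tau}\tilde\alpha\Big). \tag{13}
$$

The determinant is below one and tends to one as $\mu\to0$. For small $\mu$ we have $\operatorname{tr}^2<4\det$, so the eigenvalues have modulus $\sqrt{\det}<1$.

Fix such a $\mu$ and apply Lemma 1. Take $\mu$ and $\mathcal U$ small enough that the ideal motions from $\mathcal U$ satisfy $|e_2^T\xi|>3/4$ on $[0,2\tau]$ and at $T$.

*Step 3: Realizing the cycle.* We make three successive changes. Each keeps the negative of the time-$T$ map in the open set $\mathcal N$.

First, on $[2\tau,T)$ use (10) with

$$w=-W,\qquad ge_1=\mathcal A(-We_1),\qquad he_1=\mathcal B(-We_1).$$

The Jacobians of $\mathcal A$ and $\mathcal B$ tend to zero at infinity. As $W\to\infty$, the vector field therefore tends to the free one in $C^1$ on bounded sets. Fix a large $W$. All solutions from $\mathcal U$ then stay away from $\xi+we_1=0$, and satisfy $|e_2^T\xi|>1/2$ near the times $0,\tau,2\tau,T$.

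Second, extend $w,g,h$ so that they change sign after time $T$, and replace them by their Fejér means. These are trigonometric polynomials with the same antiperiodicity. They are uniformly bounded and converge locally uniformly away from the jump times.

Near the jump times, the bound on $e_2^T\xi$ keeps $\xi+we_1$ away from zero for every value of $w$. Hence, in a tube around the solutions from $\mathcal U$, the approximating fields have uniformly bounded state derivatives up to order two. The fields and their Jacobians converge in $L^1$ in time, uniformly in the state. Gronwall's inequality, applied to the solutions and to their variational equations, gives $C^1$ convergence of the time-$T$ maps. Fix a mean of high order. By (11), $D$ is a zero-mean trigonometric polynomial.

Third, restore the terms of (9) containing $\lambda$. They are affine in $(\xi,\eta)$, with coefficients that are small when $\lambda$ and $\lambda'/\lambda$ are small. Let $\Phi_j$ be the flow from $jT$ to $(j+1)T$ in these variables, and put $P_j(z)=(-1)^{j+1}\Phi_j((-1)^jz)$. Since the feedback is odd and the inputs are antiperiodic, there is $\lambda_0>0$ such that

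$$
0<\lambda\le\lambda_0,\quad |\lambda'|\le\lambda_0\lambda\quad\Longrightarrow\quad P_j\in\mathcal N\ \text{ for all }j\in\mathbb Z. \tag{14}
$$

*Step 4: The periodic solution.* Put $\bar D=1+\max|D|$ and $\delta_0=\bar D\lambda_0^{m-2}$. Take the constant scale

$$\lambda=\bar\lambda:=\big(\delta/(L\bar D)\big)^{1/(m-2)}.$$

Then $\|d\|\le\delta$, and all $P_j$ equal one contraction $P$. Its fixed point gives an exponentially stable solution with $X(s+T)=-X(s)$ and $e_2^TX(0)>1/2$. Thus $\max|e_2^TX'|\ge1/T$, while $X$ is bounded independently of $\bar\lambda$. Now (8) gives (7).

*Step 5: Departure from rest.* Take $\lambda(s)=\bar\lambda\min(1,e^{\lambda_0s})$. By (14), the limits

$$z_j=\lim_{i\to\infty}P_{j-1}\circ\dots\circ P_{-i}(z_*)$$

exist in $\mathcal U$ and satisfy $z_{j+1}=P_j(z_j)$. They define a solution of (9) that is bounded on $\mathbb R$, uniformly in $\bar\lambda$. As $s\to\infty$, it converges to the periodic solution.

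As $s\to-\infty$, the physical time tends to a finite value, and $x,y,d$ tend to zero. The continuous extension is therefore a solution starting from rest. Reflection of $e_2$ gives a different solution with the same input and initial state. This proves (ii).

*Step 6: Higher dimensions and adaptation.* The planar solutions are also solutions for $n\ge3$. The orthogonal images of the fixed point form a sphere $\mathcal S$ of fixed points of $P$.

In each direction $e_i$, $i\ge3$, the variational equation is the planar linear system already solved by $(e_2^TX,e_2^TY)$. Hence $\partial P$ has the eigenvalue $1$ there, with an eigenvector tangent to $\mathcal S$. By Liouville's formula, the other eigenvalue lies in $(0,1)$. The powers of $\partial P$ thus converge to a projection onto the tangent space, uniformly on $\mathcal S$ by symmetry. Consequently some iterate of $P$ halves the distance to $\mathcal S$ near $\mathcal S$. This completes (i).

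Finally, $L_0$ is constant along every solution with $\|x\|<\varepsilon$, which gives (iii). ∎

**Remark 1.** Under the gain condition of [5], its inequality (30) for $L_0\equiv1$, followed by (8) with $\lambda=1$, gives $\limsup\|x\|=O(\Delta)$ for the frozen gain $L$. By (7), this order cannot be improved for small $\delta/L$, even in a channel that has no disturbance. The disturbance used here is specially designed, and its frequency grows as $\delta\to0$. We do not estimate $c_0$.

### B. A lower bound for all admissible laws

We measure the roughness of the proportional term by

$$\mathcal R(a)=\limsup_{r\to0}\frac{a(r)\ell(r)}{\sqrt r}.$$

**Proposition 2.** *Let $\delta>0$, and let an admissible finite-time law satisfy $\mathcal R(a)<\sqrt{2\delta}$. Then every neighborhood of the origin contains a periodic solution of (1) with $e_2^Tx\not\equiv0$, driven by a piecewise continuous $d$ parallel to $e_1$ with $\|d\|\le\delta$. In particular, the law is not $\delta$-isolating.*

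*Proof:* Choose $\gamma\in(0,\delta)$ with $\mathcal R(a)<\sqrt{2\gamma}$. For small $R$,

$$
\alpha(r)\le\frac{\sqrt{2\gamma}}{\sqrt r\,\ell(r)}\qquad(0<r\le R). \tag{15}
$$

In particular, Lemma 2 applies. Below, $o(1)$ refers to $R\to0$ and is uniform in $\rho\in(0,R]$. Since $\sqrt R\,\alpha(R)\to0$ and $R\beta(R)\to0$, we can choose $T_0=T_0(R)$ with

$$
\sqrt R/T_0\to0,\qquad T_0\alpha(R)\to0,\qquad T_0^2\beta(R)\to0. \tag{16}
$$

*Step 1: A motion for the first channel.* Define a periodic function $w=w_\rho$ in four stages.

1. Descend from rest at $R$ to rest at $\rho$, with $\ddot w=-\gamma$ and then $\ddot w=\gamma$. This takes time $T_1=2\sqrt{(R-\rho)/\gamma}$.
2. Wait at $\rho$ for the time $\tau=\min\{1/\alpha(\rho),\ \sqrt R/\ell(\rho)\}$.
3. Return to $R$ by reversing the descent.
4. Wait at $R$ for the time $T_0$.

Put $t_1=T_1+\tau$, $t_2=t_1+T_1$ and $A(t)=\int_0^t\alpha(w)$. Note that $t_2=O(\sqrt R)$.

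During the descent, let $s=T_1-t$. Then $w\ge\gamma s^2/4$, so (15) gives $\alpha(w)\le1/(2s)$ for small $R$. Hence $e^{A(t)}\le(T_1/s)^{1/2}$.

In the second half of the descent, $w=\rho+z$ with $z=\gamma s^2/2$. Since $\alpha(w)\le\alpha(\max(\rho,z))$, this half contributes to $A$ at most

$$\int_0^\rho\frac{dz}{\sqrt{z\rho}\,\ell(\rho)}+\int_\rho^R\frac{dz}{z\ell(z)}=\frac2{\ell(\rho)}+\ln\frac{\ell(\rho)}{\ell(R)}.$$

The first half contributes at most $\frac12\ln2$, and the wait at $\rho$ at most $1$. For small $R$, it follows that

$$
e^{A(t_1)}\le\ell(\rho),\qquad \int_0^{t_1}e^{A}\,dt\le2T_1+\sqrt R=O(\sqrt R). \tag{17}
$$

In the first half of the ascent, $(t-t_1)\,dt=dw/\gamma$. In the second half, $w\ge R/2$. By (4),

$$
\int_{t_1}^{t_2}(t-t_1)\beta(w)\,dt\le\frac1\gamma\int_0^R\beta(r)\,dr+\frac4\gamma\max_{[0,R]}b=o(1). \tag{18}
$$

*Step 2: Choice of the depth.* The function

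$$G(\rho)=T_0\int_0^{t_2}\beta(w)e^{-A}\,dt$$

is continuous, and $G(R)\le T_0\beta(R)\sqrt R=o(1)$. For fixed $R$ and small $\rho$, the first part of (6) gives $\tau=1/\alpha(\rho)$. Then (17) yields

$$G(\rho)\ge\frac{T_0\,\beta(\rho)}{\alpha(\rho)\ell(\rho)},$$

which is unbounded by the second part of (6). Choose $\rho_*\in(0,R)$ with $G(\rho_*)=5$.

*Step 3: Linear instability.* Let $M_\rho$ be the monodromy matrix, in the coordinates $(u/T_0,v)$, of

$$
\dot u=-\alpha(w_\rho)u+v,\qquad \dot v=-\beta(w_\rho)u. \tag{19}
$$

Take $\rho=\rho_*$ and initial data $(T_0u_0,v_0)$ with $|u_0|,|v_0|\le1$. Variation of constants gives

$$
\begin{aligned}
u(t)&=T_0u_0e^{-A(t)}+\int_0^te^{A(s)-A(t)}v(s)\,ds,\\
v(t)&=v_0-T_0u_0\int_0^t\beta(w)e^{-A}-\int_0^t\!\!\int_0^{t'}\beta(w(t'))e^{A(s)-A(t')}v(s)\,ds\,dt'.
\end{aligned}
$$

Split the last integral at $s=t_1$. For $t\le t_2$, its kernel has total mass at most

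$$\frac5{T_0}\int_0^{t_1}e^A\,ds+\int_{t_1}^{t_2}(t'-t_1)\beta(w)\,dt'=o(1),$$

by (16)–(18). So $v=O(1)$ on $[0,t_2]$. With $E=e^{-A(t_2)}\in(0,1]$, we obtain

$$u(t_2)/T_0=Eu_0+o(1),\qquad v(t_2)=v_0-5u_0+o(1).$$

By (16), the final wait acts as a unit shear up to $o(1)$. Thus

$$M_{\rho_*}=\begin{bmatrix}1&1\\0&1\end{bmatrix}\begin{bmatrix}E&0\\-5&1\end{bmatrix}+o(1),\qquad \det(I+M_{\rho_*})=2E-3+o(1)<0 .$$

For $\rho=R$, system (19) is time-invariant and Hurwitz, so $\det(I+M_R)>0$.

*Step 4: A nonlinear orbit.* Fix a small $R$. Let $\Phi_\rho$ be the period map of (3) with $r=(w_\rho^2+u^2)^{1/2}$. Near $\zeta=(u,v)=0$ it is jointly continuous in $\zeta$ and $\rho\in[\rho_*,R]$, and its Jacobian at zero is similar to $M_\rho$.

On every sufficiently small disc centered at zero, the map $\zeta\mapsto\zeta+\Phi_\rho(\zeta)$ has Brouwer degree $-1$ for $\rho=\rho_*$ and $+1$ for $\rho=R$. By homotopy invariance, it vanishes on the boundary for some intermediate $\rho$. The equations are odd in $\zeta$, so this gives arbitrarily small nonzero periodic solutions. They have $u\not\equiv0$, since $u\equiv0$ forces $v\equiv0$.

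For such a solution, set

$$x=we_1+ue_2,\qquad y=(\dot w+\alpha(r)w)e_1+ve_2,$$

$$d=\Big(\ddot w+\frac d{dt}\big[\alpha(r)w\big]+\beta(r)w\Big)e_1 .$$

These functions satisfy (1). As the disc shrinks, the coefficient of $e_1$ in $d$ approaches $\ddot w+a'(w)\dot w+b(w)$. The approach is uniform in $t$ and $\rho$, because $w\ge\rho_*$.

By (4), (15) and $|\dot w|\le\sqrt{2\gamma w}$, this last expression has absolute value at most

$$\gamma+\frac{2\gamma}{\ell(R)}+\max_{[0,R]}b,$$

which is below $\delta$ for small $R$. Taking first $R$ and then the disc small also places the orbit in any prescribed neighborhood of the origin. ∎

**Remark 2.** If $a(r)=O(r^p)$ with $p>1/2$, then $\mathcal R(a)=0$. Isolation then fails for every $\delta>0$ and every admissible integrand that gives finite-time convergence. Since the orbits are arbitrarily small, gain adaptation that stops in a dead zone does not remove them.

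### C. Laws that approach the bound

Fix $\delta>0$, $c>\sqrt{2\delta}$ and $k_2>0$. Put $\Lambda(r)=4+\ln(1+1/r)$, and consider the two laws

$$
a=\frac{c\sqrt r}{\Lambda}+k_2r,\qquad b=k_3\big(\sqrt r\,\Lambda^{\nu-1}+r\big),\qquad 1<\nu<\min\Big(2,\frac c{\sqrt{2\delta}}\Big), \tag{20}
$$

$$
a=c\sqrt r+k_2r,\qquad b=k_3(r^q+r),\qquad 0<q<\tfrac12 . \tag{21}
$$

The first has $\mathcal R(a)=c$. The second is a simpler alternative that uses only powers.

**Proposition 3.** *For all sufficiently small $k_3>0$, each of the laws (20) and (21) is admissible and has the following properties.*

*(i) It is $\delta$-isolating. For $\|d\|\le\delta$ all solutions are bounded, and an undisturbed channel that starts at rest stays at rest.*

*(ii) For $d=0$, every solution reaches the origin in finite time.*

*Consequently, the infimum of $\mathcal R(a)$ over all admissible, finite-time, $\delta$-isolating laws is exactly $\sqrt{2\delta}$.*

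*Proof:* Write $b=k_3\hat b$ and $\hat\beta=\hat b/r$. Constants $C$ may change from line to line, but do not depend on $k_3\in(0,1]$.

*Step 1: Properties of the laws.* Put $q=1/4$ in case (20). Using $-r\Lambda'=1/(1+r)$ and $\Lambda\ge4$, one finds in both cases

$$0\le ra'\le a,\qquad q\hat b\le r\hat b'\le\hat b .$$

So both laws are admissible, and $\hat\beta$ is nonincreasing.

Define $\phi(r)=\Lambda(\min(r,r_0))^\nu$ for (20) and $\phi(r)=\min(r,r_0)^{q-1/2}$ for (21), where $r_0\le1$. Then $\phi\ge1$ is nonincreasing. For suitable $r_0$ and $\theta<1$, the function $\chi=-r\phi'/\phi$ satisfies

$$
\chi(r)\Big(\sqrt{2\delta/r}+\alpha(r)\Big)\le\theta\,\alpha(r). \tag{22}
$$

Indeed, for (20) we have $\chi\le\nu/\Lambda$, and we take $\theta=\nu\sqrt{2\delta}/c+\nu/\Lambda(r_0)$ with $r_0$ small. For (21) we take $r_0=1$ and $\theta=1-2q$. Comparing behavior at zero and at infinity also gives

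$$
\phi\le C\alpha,\qquad \phi/C\le\hat b/a\le C\phi. \tag{23}
$$

The right-hand side of (1) is the Hurwitz linear field $(-k_2x+y,\,-k_3x)$ plus terms that are bounded or sublinear at infinity. A quadratic Lyapunov function for the linear part shows that all solutions are bounded.

*Step 2: A Riccati inequality.* Work on a time interval where $(x,y)\ne0$, and define

$$N=\max\Big(r,\frac{\|y\|^2}{2\delta}\Big),\qquad \psi(r)=\int_0^{\min(r,r_0)}\hat\beta,\qquad Q=\frac{\psi(r)\,x^Ty}{rN},$$

with $Q=0$ at $x=0$. Note that $\psi(r)\le\hat b(\min(r,r_0))/q$.

At a zero of $x$ we have $\dot x=y\ne0$. Such zeros are therefore isolated, and $\alpha(r)$, $\hat\beta(r)$ and $\psi(r)/r$ are locally integrable in time. It follows that $N$ and $Q$ are locally absolutely continuous. The differential inequalities below hold almost everywhere. We abbreviate $\alpha=\alpha(r)$ and $\phi_N=\phi(N)$, and use $\alpha(N)\le\alpha$.

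Differentiating either branch of $N$ gives

$$
\frac{|\dot N|}N\le\sqrt{\frac{2\delta}N}\Big(1+\frac{b(r)}\delta\Big)+\alpha(N). \tag{24}
$$

If $\chi(N)\ne0$, then $r\le r_0$ and $b(r)\le Ck_3$. Hence (22) and (24) imply

$$
\dot\phi_N\le(\theta+Ck_3)\,\alpha\phi_N. \tag{25}
$$

The function $\psi$ is bounded, and (23) gives $\psi(r)\le\psi(N)\le C\phi_N\min(a(N),\sqrt N)$. Therefore

$$
|Q|\le\psi(r)\sqrt{2\delta/N}\le C\phi_N,\qquad \frac{\psi(r)(\delta+b(r))}N\le C\alpha\phi_N. \tag{26}
$$

For the second bound, use $b(r)\le C$ when $r\le r_0$, and $b(r)/N\le\hat\beta(r)\le C\alpha$ when $r>r_0$.

The Jacobian of $x\mapsto\psi(r)x/r$ has radial eigenvalue $\psi'$ and tangential eigenvalue $\psi/r\ge\psi'$. Differentiating $Q$ and using (24) and (26), we obtain

$$\dot Q\ge\psi'(r)\,\frac{\|y\|^2-a(r)\|y\|}N-C\alpha\phi_N .$$

For $r<r_0$ we have $\psi'=\hat\beta$ and $a(r)\le C\sqrt r$. Fix a small constant $c_1\in(0,1)$ and distinguish three cases.

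- If $r<r_0$ and $r\le c_1N$, then $\|y\|^2=2\delta N$ and $a(r)\le\|y\|/2$. The fraction is at least $\delta$.
- If $r<r_0$ and $r>c_1N$, the fraction is at least $-C$. Since $\chi\le1$, we have $\phi(r)\le\phi_N/c_1$, and so $\hat\beta(r)\le C\alpha\phi_N$.
- If $r\ge r_0$, then $\psi'=0$ and $\hat\beta(r)\le C\alpha$. The corner of $\psi$ is harmless, because $\dot r=0$ almost everywhere on $\{r=r_0\}$.

In every case,

$$
\dot Q\ge\delta\hat\beta(r)-C\alpha\phi_N. \tag{27}
$$

Now set $K=k_3(\Gamma\phi_N-Q/\delta)$, with a positive constant $\Gamma$. By (25)–(27),

$$k_3(\Gamma-C)\phi_N\le K\le k_3(\Gamma+C)\phi_N,$$

$$\dot K+\beta\le k_3\big[\Gamma(\theta+Ck_3)+C\big]\alpha\phi_N .$$

Fix $\theta_1\in(\theta,1)$. Choose $\Gamma$ so large that $\Gamma\theta+C+1\le\theta_1(\Gamma-C)$. For small $k_3$ we then have $\dot K+\beta\le\theta_1\alpha K$. Since $\phi_N\le C\alpha$, decreasing $k_3$ further gives

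$$
0<K\le(1-\theta_1)\alpha,\qquad \dot K+\beta+K^2\le\alpha K. \tag{28}
$$

*Step 3: Isolation.* Let $(u,v)$ belong to an undisturbed channel, and put $\sigma=v-Ku$. From (3) and (28),

$$\frac d{dt}(u\sigma)=-\alpha u\sigma+\sigma^2+(\alpha K-K^2-\beta-\dot K)u^2\ge-\alpha u\sigma .$$

So, on an interval where the state is nonzero, the inequality $u\sigma\ge0$ persists once it holds. There are two regimes.

- While $u\sigma<0$, the equation $\dot u=-(\alpha-K)u+\sigma$ gives $\frac d{dt}|u|\le-\theta_1k_2|u|$.
- While $u\sigma\ge0$, we have $uv\ge Ku^2$. Hence $|v|$ is nonincreasing, and $v=0$ implies $u=0$.

Suppose $u=v=0$ at the left endpoint of such an interval. The first regime cannot occur, because $|u|$ would have to decrease from zero. The second gives $u=v=0$ throughout. Applying this to each maximal interval shows that a channel at rest stays at rest. In particular, $(u,v)$ vanishes after any visit of the full state to the origin.

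If the state never visits the origin, then either the first regime lasts forever and $u\to0$, or the second eventually holds and $v$ converges. The state is bounded and Lipschitz in time, so $\dot u$ and $\dot v$ are uniformly continuous. If $v$ converges, Barbalat's lemma gives $\beta u\to0$, and $\beta\ge k_3$ gives $u\to0$.

Thus $u\to0$ in both cases, and Barbalat's lemma gives $\dot u\to0$. Since $|\alpha u|\le a(|u|)$, also $v\to0$. This proves (i).

*Step 4: Finite-time convergence.* Let $d=0$. Every channel is undisturbed, so $H\to0$ by (i). Since $b$ increases and $\beta$ decreases,

$$\tfrac12k_3r^2\le\tfrac12rb\le\int_0^rb\le rb .$$

Suppose $H(t_0)=e^{-j}$ with $j$ large. Then $\ell(r)\ge j/3$ for $t\ge t_0$. Put $\nu=2$ in case (21). By (23), there is $c_2>0$, independent of $j$, such that

$$\omega:=c_2j^\nu\le\min(b/a,\ \alpha/4)\qquad\text{for }t\ge t_0 .$$

Let $V=H-\omega x^Ty$. Since $\omega^2\le\beta/4$, we have $\omega|x^Ty|\le\omega^2r^2+\|y\|^2/4\le H/2$. Moreover,

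$$\dot V\le-ab-\frac\omega2\|y\|^2+\frac\omega2a^2+\omega rb\le-\frac{ab}4-\frac\omega2\|y\|^2\le-\omega H .$$

Hence $H(t)\le3e^{-j}e^{-2\omega(t-t_0)/3}$, and $H$ falls to $e^{-j-1}$ within time $4/(c_2j^\nu)$. These times are summable because $\nu>1$. This proves (ii).

Finally, $c>\sqrt{2\delta}$ was arbitrary in (20), and Proposition 2 excludes every value of $\mathcal R(a)$ below $\sqrt{2\delta}$. ∎

## IV. Comparative Examples

We return to the three settings tested in [5], with $m=3$ and $(k_1,k_2,k_3,k_4)=(2,\,2.5,\,4,\,30)$. The comparisons are analytical, and no simulation is used.

### A. Constant disturbance

A constant $f$ gives $d=0$, so the laws (2), (20) and (21) all converge in finite time. A ramp in the first channel instead creates, for fixed gains, a locally stable equilibrium with $r>0$. Near it, (3) has bounded coefficients, and a nonzero $(u,v)$ cannot vanish in finite time. The asymptotic convergence in Proposition 3(i) therefore cannot be upgraded to finite-time convergence.

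### B. Time-varying disturbance

Here $\Delta=\delta^3/L^4$. For any initial gain $L$, any dead zone and all small $\delta$, some periodic disturbance in the first channel sustains a stable error of amplitude at least $c_0\delta^3/L^4$ in the second. Under the same disturbance, independent copies of the scalar law [2] bring the second error to zero in finite time. The coupled laws (20) and (21), tuned as in Proposition 3, bring it to zero asymptotically.

### C. Disturbance observer

Take the innovation of the observer in [5] as plant state minus observer state. Its error system is then (1), and $\dot x=f-\hat f$ is the estimation error. By (7), the observer can persistently report a disturbance of amplitude at least $c_0(\delta/L)^2$ in a channel where the true disturbance is zero. With the injection (20) or (21), tuned as in Proposition 3, the estimate in that channel tends to zero.

## V. Conclusion

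The convergence theorem for the multivariable smooth algorithm of [5] has no channel-by-channel version, whatever the gains. Among admissible rotation-invariant PI laws, finite-time convergence together with $\delta$-isolation forces $\mathcal R(a)\ge\sqrt{2\delta}$, and continuous laws realize every larger finite value. Those laws use a known $\delta$ and a small integral gain. We have not decided whether the value $\sqrt{2\delta}$ itself is attained, or whether an adaptive version can guarantee isolation without knowledge of $\delta$.
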